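# When Are Temporal Difference Methods Scale-Free? Dependent Features and Nonpolyhedral Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study least squares-type temporal difference iterations for a strongly monotone projected equation, sampled along a finite irreducible Markov chain. For linear equations with independent features and polyhedral constraints, Bertsekas stated that these iterations are scale-free: under any convergent scaling, they track the solution of the sampled equation more closely than the simulation error $k^{-1/2}$. We allow Lipschitz nonlinear equations, features of any rank, and convex constraints on the weights. The scalings must converge at a polynomial rate and satisfy a stepsize condition. For polyhedral constraints, the tracking error is $O(1/k)$ at any rank. For general convex constraints with a bounded solution set, linear convergence may be lost, but we show that the error remains $O(k^{-1/2})$ in probability. In this setting the scale-free property holds for every strictly convex constraint set and, given any constraint set, for almost every cost vector. If the data are also semialgebraic, we give a necessary and sufficient condition for the property, and show that it holds for all of these scalings or for none. It fails in a three-state discounted problem.**

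***Index Terms*—Approximate dynamic programming, projected equations, rate of convergence, temporal difference methods, variational inequalities.**

## I. Introduction

Let $T:\Re^n\mapsto\Re^n$ be a mapping, $\Phi$ an $n\times s$ feature matrix of any rank, and $\hat R\subset\Re^s$ a nonempty closed convex set of weight vectors. This paper concerns the projected equation

$$x=\Pi T(x),\tag{1}$$

where $\Pi$ is projection on $\hat S=\Phi\hat R$ in the norm $\|x\|_\Xi=\sqrt{x'\Xi x}$, and $\Xi$ is symmetric positive definite. Unsubscripted norms are Euclidean. Define

$$f(x)=\Xi(x-T(x)),\qquad F(r)=\Phi'f(\Phi r).$$

As observed by Bertsekas [1], a vector $x^*\in\hat S$ solves (1) exactly when it solves the variational inequality (VI)

$$f(x^*)'(x-x^*)\ge0,\qquad\forall x\in\hat S.\tag{2}$$

*Assumption 1:* The set $\hat S$ is closed, and $f$ is Lipschitz continuous and strongly monotone over $\hat S$.

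Strong monotonicity holds, for example, if $T$ is a contraction in $\|\cdot\|_\Xi$ ([1], Prop. 1). Under Assumption 1, $x^*$ exists and is unique. It may have many representations, and we call the elements of $R^*=\{r\in\hat R\mid\Phi r=x^*\}$ *solutions*.

### A. Simulation and Scaling

Temporal difference (TD) methods of the least squares type replace $f$ by a sample average.

*Assumption 2:* The samples $y_0,y_1,\ldots$ form a finite irreducible Markov chain with invariant distribution $\pi$. There are Lipschitz mappings $f^y:\Re^n\mapsto\Re^n$ with $f=\sum_y\pi(y)f^y$.

Let $\pi_k$ be the empirical distribution of $y_0,\ldots,y_k$, and let $f_k=\sum_y\pi_k(y)f^y$. For $T(x)=Ax+b$, this covers the row and column sampling of [1], with independent or Markov sampling of the rows. There $y=(i,j)$, and the only nonzero component of $f^y(x)$ is the $i$th, which equals $x_i-(a_{ij}/p_{ij})x_j-b_i$.

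With probability 1, the VI (2) with $f_k$ in place of $f$ has a unique solution $x_k^*$ for all large $k$. This is the generalized LSTD estimate. The iterative alternative proposed in [1], which generalizes LSPE, performs one projection per sample:

$$r_{k+1}=P_{D_k,\hat R}\big[r_k-\gamma D_k^{-1}\Phi'f_k(\Phi r_k)\big],\qquad r_0\in\hat R.\tag{3}$$

Here $\gamma>0$, the possibly random matrices $D_k$ are symmetric positive definite, and $P_{D_k,\hat R}$ is projection on $\hat R$ in $\|\cdot\|_{D_k}$.

We call the scaling $(\gamma,\{D_k\})$ *admissible* if there are a positive definite matrix $D$ and constants $\kappa,\nu>0$ such that $\|D_k-D\|=O(k^{-\kappa})$ with probability 1, and

$$2(F(r)-F(p))'(r-p)-\gamma\|F(r)-F(p)\|_{D^{-1}}^2\ge\nu\|\Phi(r-p)\|^2,\qquad\forall r,p\in\hat R.\tag{4}$$

For any $D$, (4) holds when $\gamma$ is small enough. It holds with $\gamma=1$ if $T$ is a contraction in $\|\cdot\|_\Xi$ and $D-\Phi'\Xi\Phi$ is positive semidefinite.

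We say that the iteration *tracks* if

$$e_k:=\sqrt k\,\|\Phi r_k-x_k^*\|\to0\quad\text{in probability.}\tag{5}$$

We call the method *scale-free* if it tracks for every admissible scaling and every $r_0$. In that case all the sequences $\sqrt k(\Phi r_k-x^*)$ have the same limit laws as $\sqrt k(x_k^*-x^*)$.

### B. Earlier Work

Tracking was observed by Bertsekas, Borkar, and Nedić [2]. Yu and Bertsekas [3] proved it, with error $O(1/k)$, for unconstrained LSPE with $\Phi$ of full rank. The main rate of convergence result of [1] (Section IV-D, stated without proof) extends it to (3) when $T$ is linear, $\hat R$ is polyhedral, and $\Phi$ has full rank. The rank-deficient case is left open there. The reasoning is that the deterministic iteration converges linearly, and so outpaces the simulation. For rank-deficient $\Phi$, linear convergence on polyhedral sets is due to Bertsekas and Gafni [4]. It can fail on other sets.

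The closest later work on rank deficiency concerns unconstrained problems. Wang and Bertsekas [5], [6] analyze convergence and stabilization for singular linear systems. Wang and Zhang [7] prove convergence of TD with arbitrary features. D'Orazio *et al.* [8] obtain linear rates, at any rank, for deterministic methods that interpolate between TD and LSPE.

For constrained problems, the asymptotics of $x_k^*$ are classical (King and Rockafellar [9]). Duchi and Ruan [10] and Davis, Drusvyatskiy, and Jiang [11] match them with averaged stochastic approximation methods. These two papers assume a locally unique solution and smoothness of the active constraints. We assume neither.

### C. New Results

We first settle the rank-deficient case left open in [1], for iteration (3). Under Assumptions 1 and 2, every admissible scaling gives tracking error $O(1/k)$ if $\hat R$ is polyhedral or is the full inverse image of $\hat S$, as in [1], Eq. (3). This is Prop. 6.

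Our main subject is the case where a nonpolyhedral constraint, such as a norm bound, is imposed directly on the weights of dependent features. Here we add one assumption.

*Assumption 3:* The set $R^*$ is bounded.

Equivalently, no nonzero direction of recession of $\hat R$ lies in the nullspace of $\Phi$. Thus the assumption does not depend on $T$, and it holds whenever $\hat R$ is compact. Under Assumptions 1–3, and for admissible scalings, we prove the following (Props. 7–9).

1) The sequence $\sqrt k\|\Phi r_k-x^*\|$ is always bounded in probability.
2) The method is scale-free if $\hat R$ is strictly convex. For any $\hat R$, it is scale-free for the mapping $T+b$, for almost every $b\in\Re^n$.
3) If $\hat R$ and $T$ are semialgebraic, *the method is scale-free if and only if at least one solution is stable*, in a sense defined in Section II that does not involve the scaling. Otherwise no scaling tracks, and the choice of scaling affects $\Phi r_k$ at order $k^{-1/2}$.

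The separation of time scales used in [1] is not available here. Between iterations $k$ and $2k$, the squared simulation errors add up to a quantity of order one. The weights can therefore travel a distance of order one along $R^*$ in the same time that the data take to change. Tracking depends on where this motion leads.

### D. Summary of the Paper

Section II defines stable solutions and gives criteria for stability. Section III derives a bound on the last iterate of a perturbed projection iteration, which takes the place of linear convergence. Section IV contains the results on simulation and two examples. The first example shows that tracking can fail. The second shows that, when it holds, the exponent $1/2$ in (5) cannot in general be increased. Assumptions 1 and 2 are in force throughout.

## II. Perturbed Variational Inequalities and Stable Solutions

For $w\in\Re^n$, let $x(w)$ be the solution of (2) with $f-w$ in place of $f$, and let

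$$g_w=f(x(w))-w,\qquad R(w)=\{r\in\hat R\mid\Phi r=x(w)\}.$$

By strong monotonicity, $x(w)$ and $g_w$ are Lipschitz in $w$. We measure the error of $r\in\hat R$ in the perturbed problem by

$$\ell(r,w)=g_w'(\Phi r-x(w))\ge0,\qquad\Gamma(r,w)=\ell(r,w)+\|\Phi r-x(w)\|^2.\tag{6}$$

For $t>0$, define

$$\Delta_t(z,w)=\min_{p\in\hat R}\big\{\|p-z\|^2+t^{-2}\Gamma(p,tw)\big\},\qquad\underline\Delta(z,w)=\liminf_{t\downarrow0}\Delta_t(z,w).\tag{7}$$

The simulation error at the solution is $w_k=(f-f_k)(x^*)$. Let $W$ be the range of the covariance matrix of the normal limit of $\sqrt k\,w_k$.

*Definition:* A solution $z\in R^*$ is *stable* if $\Delta_t(z,w)\to0$ as $t\downarrow0$ for every $w\in W$. It is *unstable* if $\underline\Delta(z,w)>0$ for some $w\in W$.

Thus $z$ is stable if a perturbation of size $t$, in any direction that the noise can take, can be solved to accuracy $o(t^2)$ by weights that tend to $z$. Below, $c$ denotes a positive constant that may change from line to line.

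*Proposition 1:*

(a) For all $r\in\hat R$ and $w,\bar w\in\Re^n$,

$$\ell(r,w)\le\ell(r,\bar w)+c\|w-\bar w\|\big(\|\Phi r-x(\bar w)\|+\|w-\bar w\|\big).\tag{8}$$

(b) The functions $\sqrt\Gamma$ and $\sqrt{\Delta_t}$ are Lipschitz in $w$, uniformly in their other arguments and in $t$. Moreover $\sqrt{\Delta_t}$ is 1-Lipschitz in $z$.

(c) Under Assumption 3, for every $\epsilon>0$ there is $c_\epsilon>0$ such that

$$\|\Phi r-x^*\|\ge c_\epsilon\operatorname{dist}(r,R^*)\quad\text{if } r\in\hat R\text{ and }\operatorname{dist}(r,R^*)\ge\epsilon.\tag{9}$$

*Proof:* (a) We have

$$\ell(r,w)-\ell(r,\bar w)=(g_w-g_{\bar w})'(\Phi r-x(\bar w))+g_w'(x(\bar w)-x(w)).$$

By the VI for $\bar w$, the last term is at most $(g_w-g_{\bar w})'(x(\bar w)-x(w))$. This gives (8).

(b) By (8), $\Gamma(r,w)\le(\sqrt{\Gamma(r,\bar w)}+c\|w-\bar w\|)^2$. The claims for $\Delta_t$ follow because $\sqrt{\Delta_t}$ is the minimum over $p$ of the norm of the vector $(\|p-z\|,\,t^{-1}\sqrt{\Gamma(p,tw)})$.

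(c) On the compact set where $r\in\hat R$ and $\operatorname{dist}(r,R^*)=\epsilon$, the quantity $\|\Phi r-x^*\|$ is bounded away from zero. Both sides of (9) scale linearly along the segment from $r$ to its projection on $R^*$. ■

Since $\Delta_t(z,0)=0$ for $z\in R^*$, part (b) shows that $\sqrt{\underline\Delta}$ is finite on $R^*\times\Re^n$ and has the same Lipschitz properties. It also shows that the set of stable solutions is closed.

*Proposition 2:* Every solution is stable, whatever the subspace $W$, in each of the following cases:

(a) $R^*$ is a single point.

(b) $\Phi'f(x^*)=0$.

(c) $\hat R$ is strictly convex, i.e., its boundary contains no line segment.

(d) $T$ is replaced by $T+b$, with $b$ outside a set of Lebesgue measure zero in $\Re^n$.

Furthermore, if $\hat R$ and $T$ are semialgebraic, every solution is either stable or unstable.

*Proof:* (a) Take $p\in R(tw)$ in (7). Then $\Gamma(p,tw)=0$, and $p\to z$ by (9).

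(b) Here $\ell(p,tw)=(g_{tw}-g_0)'(\Phi p-x(tw))\le ct\|w\|\,\|\Phi p-x(tw)\|$. Every sequence $t\downarrow0$ has a subsequence along which $(x(tw)-x^*)/t$ converges. Given $\epsilon>0$, the limit is within $\epsilon$ of $\lambda(\Phi r-x^*)$ for some $\lambda\ge0$ and $r\in\hat R$. Taking $p=z+t\lambda(r-z)$ gives $\limsup\Delta_t(z,w)\le c\|w\|\epsilon+\epsilon^2$ along the subsequence. Hence $\Delta_t(z,w)\to0$.

(c) If (b) does not apply, the points of $R^*$ minimize a nonzero linear function over $\hat R$. Then $R^*$ is a convex subset of the boundary, and (a) applies.

(d) The mapping $R(\cdot)$ has closed graph, so $\varphi_z(w)=\operatorname{dist}(z,R(w))$ is lower semicontinuous. A measurable function is approximately continuous almost everywhere [12]. Hence, at almost every $w_0$, all the $\varphi_z$ with rational $z$ are approximately continuous. This extends to all $z$, since $|\varphi_z-\varphi_{\bar z}|\le\|z-\bar z\|$.

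Fix such a $w_0$, and take $z\in R(w_0)$, $w\in\Re^n$, and $\epsilon>0$. The set $\{\varphi_z<\epsilon\}$ has density one at $w_0$. For all small $t$, it therefore contains a point $\bar w$ within $\epsilon t$ of $w_0+tw$. Choose $p\in R(\bar w)$ with $\|p-z\|<\epsilon$. By Prop. 1(b), $\Gamma(p,w_0+tw)\le c\epsilon^2t^2$. Thus $z$ is stable for $f-w_0$, which corresponds to $T+\Xi^{-1}w_0$.

Finally, for semialgebraic data, $t\mapsto\Delta_t(z,w)$ is semialgebraic by the Tarski–Seidenberg theorem. It is therefore monotone near zero [13], and has a limit. ■

## III. Deterministic Estimates for the Projection Iteration

Fix an admissible scaling. Replacing $r$ by $D^{1/2}r$, $\Phi$ by $\Phi D^{-1/2}$, and $f^y$ by $\gamma f^y$, we may assume that $D=I$ and $\gamma=1$. This changes $\Delta_t$ only by a rescaling of $w$ and by bounded factors, so it preserves stability and instability. After renaming $\nu$, (4) becomes

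$$\|r-p-F(r)+F(p)\|^2\le\|r-p\|^2-\nu\|\Phi(r-p)\|^2.\tag{10}$$

Let $L$ be a Lipschitz constant of $f$. In this section the constants $c$ and $\sigma\in(0,1]$ depend only on a lower bound for $\nu$ and on upper bounds for $L$ and $\|\Phi\|$. We write $P$ for Euclidean projection on $\hat R$, and $G(p)=P[p-F(p)]$.

### A. One-Step Inequalities

*Proposition 3:* Let $r,p\in\hat R$, $u\in\Re^n$, $v\in\Re^s$, and

$$r^+=P[r-F(r)+\Phi'u+v].\tag{11}$$

Then $h=r-p$ and $h^+=r^+-G(p)$ satisfy

$$\|h^+\|^2+\sigma\big(\|\Phi h\|^2+\|\Phi h^+\|^2\big)\le\|h\|^2+c\|u\|^2+2\|v\|\|h^+\|.\tag{12}$$

Moreover, for every $w\in\Re^n$,

$$\begin{aligned}&\|r^+-p\|^2+2\ell(r^+,w)+\sigma\|\Phi r^+-x(w)\|^2\\&\quad\le\|r-p\|^2+2\ell(p,w)+c\|\Phi p-x(w)\|^2+c\|u-w\|^2+2\|v\|\|r^+-p\|.\end{aligned}\tag{13}$$

*Proof:* For $a\in\Re^n$, put $\bar h=h-F(r)+F(p)+\Phi'a$. Since $\|\Phi(h-F(r)+F(p))\|\le c\|\Phi h\|$, (10) and Young's inequality give

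$$\|\bar h\|^2\le\|h\|^2-(\nu/2)\|\Phi h\|^2+c\|a\|^2.$$

Every $d\in\Re^s$ satisfies $\|\Phi d\|\le c(\|d-\bar h\|+\|\Phi h\|+\|a\|)$. Hence, for $\sigma$ small enough,

$$2\bar h'd-\|d\|^2=\|\bar h\|^2-\|d-\bar h\|^2\le\|h\|^2+c\|a\|^2-2\sigma\big(\|\Phi h\|^2+\|\Phi d\|^2\big).\tag{14}$$

For (12), take $a=u$ and $d=h^+$. Firm nonexpansiveness of $P$ gives $\|d\|^2\le(\bar h+v)'d$. Double this inequality and use (14).

For (13), take $a=u-w+f(x(w))-f(\Phi p)$ and $d=r^+-p$. The vector projected in (11) is $p+\bar h+v-\Phi'g_w$, so

$$\|d\|^2+g_w'\Phi d\le(\bar h+v)'d.$$

Here $g_w'\Phi d=\ell(r^+,w)-\ell(p,w)$. Double the inequality, and use (14) together with $2\|\Phi d\|^2\ge\|\Phi r^+-x(w)\|^2-2\|\Phi p-x(w)\|^2$. ■

It will matter that the two terms involving $\ell$ in (13) have the same coefficient.

### B. Unperturbed Trajectories

The next estimate is a discrete relative of the smoothing effect found by Brézis [14] for gradient flows, and by Baillon and Haddad [15] for linear angle-bounded operators. This proof and the next adapt the hole-filling and Campanato iterations of elliptic regularity theory (see [16]).

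*Proposition 4:* Let $p_0\in\hat R$ and $p_{i+1}=G(p_i)$. Let $\rho$ be the diameter of $\{p_0,\ldots,p_m\}$, where $m\ge1$. Then for $m/2\le i\le m$,

$$\|p_m-p_i\|\le c\rho\,\frac{m-i}{m},\qquad\|\Phi(p_m-p_i)\|\le\frac{c\rho}{\sqrt m}.$$

*Proof:* Let $d_i=p_{i+1}-p_i$. By (12),

$$\sigma\big(\|\Phi d_i\|^2+\|\Phi d_{i+1}\|^2\big)\le\|d_i\|^2-\|d_{i+1}\|^2.\tag{15}$$

The projection inequality states that $F(p_i)'(p_{i+1}-p)\le d_i'(p-p_{i+1})$ for all $p\in\hat R$. In particular, $\|d_i\|^2\le-F(p_i)'d_i$. Thus, for $0\le j<l<m$,

$$\begin{aligned}(l-j)\|d_l\|^2&\le\sum_{i=j+1}^l\|d_i\|^2\\&\le F(p_j)'(p_{j+1}-p_{l+1})+\sum_{i=j+1}^l(F(p_j)-F(p_i))'d_i\\&\le\rho\|d_j\|+L\Big(\sum_{i=j}^{l-1}\|\Phi d_i\|\Big)\Big(\sum_{i=j+1}^{l}\|\Phi d_i\|\Big).\end{aligned}$$

With $\lambda=L/\sigma$, the Cauchy–Schwarz inequality and (15) yield

$$(1+\lambda)\|d_l\|^2\le\lambda\|d_j\|^2+\frac{\rho\|d_j\|}{l-j}.\tag{16}$$

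Choose $\epsilon\in(0,1/2)$ with $\lambda/(1-\epsilon)^2\le\lambda+1/2$. Let $l$ attain $K=\max_{0\le i<m}(i+1)\|d_i\|$. If $\epsilon(l+1)<1$, then $K\le\rho/\epsilon$. Otherwise take $j=l-\lfloor\epsilon(l+1)\rfloor$ in (16) and multiply by $(l+1)^2$, obtaining

$$(1+\lambda)K^2\le(\lambda+1/2)K^2+4\rho K/\epsilon.$$

In both cases $\|d_i\|\le c\rho/(i+1)$ for $i<m$, which proves the first bound. The second follows because (15) gives $\|\Phi(p_m-p_i)\|^2\le(m-i)\|d_i\|^2/\sigma$. ■

### C. The Last Iterate of a Perturbed Trajectory

*Proposition 5:* Let $r_{k-m}\in\hat R$ and

$$r_{j+1}=P[r_j-F(r_j)+\Phi'u_j+v_j],\qquad k-m\le j<k.$$

Suppose that, for some $\beta\in(1/2,1)$ and $E\ge0$,

$$\Big(\sum_{j=k-l}^{k-1}\|u_j\|^2\Big)^{1/2}+\sum_{j=k-l}^{k-1}\|v_j\|\le E\,(l/m)^\beta,\qquad1\le l\le m.$$

Define $Q\ge0$ by $Q^2=E^2+\min_{p\in\hat R}\{\|r_{k-m}-p\|^2+m\Gamma(p,0)\}$. Then, with $c$ depending also on $\beta$,

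$$\|r_k-r_{k-1}\|\le cQm^{-\beta},\qquad\|\Phi r_k-x^*\|\le cQm^{-1/2}.$$

*Proof:* Let $\rho(l)$ be the diameter of $\{r_{k-l},\ldots,r_k\}$. Form the partial sums of (13), with $w=0$ and the minimizing $p$. The terms involving $v_j$ total at most $2E\max_j\|r_j-p\|$, and can be absorbed on the left by Young's inequality. This gives

$$\rho(m)^2+\sum_{j=k-m+1}^k\|\Phi r_j-x^*\|^2\le cQ^2.\tag{17}$$

For $1\le l\le m$, let $p_j^l$, $k-l\le j\le k$, be the trajectory of $G$ that starts from $r_{k-l}$. Summing (12) in the same way gives

$$\max_j\|r_j-p_j^l\|^2+\sum_{j=k-l}^k\|\Phi(r_j-p_j^l)\|^2\le cE^2(l/m)^{2\beta}.\tag{18}$$

This trajectory thus has diameter at most $\rho(l)+cE(l/m)^\beta$. By Prop. 4,

$$\rho(i)\le c_1(i/l)\rho(l)+cE(l/m)^\beta,\qquad i\le l/2,$$

for a constant $c_1$. Choose an integer $N\ge2$ with $c_1N^{\beta-1}\le1/2$, and let $i$ attain $K=\max_{1\le i\le m}\rho(i)(m/i)^\beta$. If $Ni>m$, then $K\le N^\beta\rho(m)$. Otherwise the choice $l=Ni$ gives $K\le K/2+cN^\beta E$. In view of (17), we have $\rho(l)\le cQ(l/m)^\beta$ for all $l$. The case $l=1$ is the first assertion.

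Next let $I_l=\{j\mid k-l/2\le j\le k\}$ and $\xi_l=\Phi p_k^l$. By Prop. 4 and (18),

$$\sum_{j\in I_l}\|\Phi r_j-\xi_l\|^2\le cQ^2(l/m)^{2\beta}.$$

Take $l_i=\lfloor m/2^i\rfloor$, stopping when $l_i=1$. The sets $I_{l_i}$ are nested, $|I_l|\ge l/2$, and $l_{i+1}\ge l_i/3$. Therefore

$$\|\xi_{l_i}-\xi_{l_{i+1}}\|\le cQm^{-\beta}l_i^{\beta-1/2}.$$

Since $\beta>1/2$, these bounds sum to at most $cQm^{-1/2}$. Finally, $\|\Phi r_k-\xi_1\|\le cQm^{-\beta}$, and $\|\xi_m-x^*\|\le cQm^{-1/2}$ by (17). ■

## IV. Simulation-Based Methods

We keep the normalization of Section III. Constants $c$ may now depend also on the chain, the mappings $f^y$, the point $x^*$, and $\kappa$. Constants implicit in $O(\cdot)$ may be random.

By the Poisson equation, $(k+1)(\pi_k-\pi)$ is a martingale with bounded increments plus a bounded remainder. Burkholder's inequality therefore gives, for every $q\ge2$,

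$$\big(\mathbb E\|\pi_j-\pi_k\|^q\big)^{1/q}\le c_q\sqrt{k-j}\,/k,\qquad k/2\le j\le k.\tag{19}$$

The strong law of large numbers and the functional central limit theorem also hold for $\pi_k$. In particular, $\sqrt k\,w_{\lfloor k\tau\rfloor}$ converges in law, locally uniformly in $\tau>0$, to

$$U(\tau)=B(\tau)/\tau,$$

where $B$ is a nondegenerate Brownian motion in $W$. See [17] for the probabilistic tools used in this section.

The Lipschitz constant of $f_k-f$ is at most $c\|\pi_k-\pi\|$. Hence, for large $k$, (4) holds for $f_k$ with $\nu/2$ in place of $\nu$, using either $D$ or $D_k$. For large $k$ we also have

$$\|x_k^*-x^*\|\le c\|w_k\|,\qquad x_k^*=x(\bar w_k),\quad\text{where }\bar w_k=(f-f_k)(x_k^*).$$

### A. Polyhedral Constraints and Related Cases

*Proposition 6:* Suppose that, for some $\bar c$,

$$\operatorname{dist}\big(r,\{p\in\hat R\mid\Phi p=x\}\big)\le\bar c\,\|\Phi r-x\|,\qquad\forall r\in\hat R,\ x\in\hat S.\tag{20}$$

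Then for every admissible scaling, $\|\Phi r_k-x_k^*\|=O(1/k)$ with probability 1.

*Proof:* Let $\phi_k=\operatorname{dist}(r_k,R(\bar w_k))$. Apply (12) to $f_k$ in the norm $\|\cdot\|_{D_k}$, with $u=0$, $v=0$, and $p$ the point of $R(\bar w_k)$ nearest to $r_k$. By (20) and $D_k\to I$, there is $\lambda<1$ such that $\operatorname{dist}(r_{k+1},R(\bar w_k))\le\lambda\phi_k$ for large $k$. Strong monotonicity gives

$$\|x_{k+1}^*-x_k^*\|\le c\|(f_{k+1}-f_k)(x_k^*)\|=O(1/k).$$

Using (20) again, $\phi_{k+1}\le\lambda\phi_k+O(1/k)$. Hence $\phi_k=O(1/k)$. ■

Condition (20) holds if $\hat R$ is polyhedral, by Hoffman's bound [18]. It also holds if $\Phi$ has full column rank, or if $\hat R=\{r\mid\Phi r\in\hat S\}$. The proof is the two-time scale argument of [3], applied to sets of solutions.

### B. Rate of Convergence for General Constraints

The optimality condition for the projection in (3) shows that

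$$r_{k+1}=P[r_k-F(r_k)+\Phi'u_k+v_k],\tag{21}$$

where $u_k=(f-f_k)(\Phi r_k)$ and $v_k=(I-D_k)(r_{k+1}-r_k)$.

*Proposition 7:* Let Assumption 3 hold and let the scaling be admissible. With probability 1, $\operatorname{dist}(r_k,R^*)\to0$ and $\sum_k\|v_k\|<\infty$. For each $\theta\in(0,1/2]$ there are random variables $H_k$ with $\mathbb EH_k^2\le c\theta^2$ such that, with probability 1,

$$e_k^2\le\frac c\theta\Big(\Delta_{1/\sqrt k}\big(r_{k-\lfloor\theta k\rfloor},\sqrt k\,\bar w_k\big)+H_k^2\Big)+o(1)\tag{22}$$

and

$$e_k^2\le\frac c\theta\big(\operatorname{diam}(R^*)^2+H_k^2\big)+o(1).\tag{23}$$

Here $c$ does not depend on $\theta$. In particular, $\sqrt k\|\Phi r_k-x^*\|$ is bounded in probability.

*Proof:* Let $\phi_k=\operatorname{dist}(r_k,R^*)$. The mapping $G$ is nonexpansive and fixes the points of $R^*$, so $\|G(r_k)-r_k\|\le2\phi_k$. It follows from (21) that $\|r_{k+1}-G(r_k)\|=o(1)(1+\phi_k)$. By (9) and (12), for each $\epsilon>0$ there is $\lambda<1$ with

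$$\phi_{k+1}\le\max\{\epsilon,\lambda\phi_k\}+o(1)(1+\phi_k).$$

Hence $\phi_k\to0$.

We may assume that $\kappa\le1$. Put $\beta=1-\kappa/3$, $m=\lfloor\theta k\rfloor$, and

$$H_k^2=\sum_{l=1}^m(m/l)^{2\beta}\|\pi_{k-l}-\pi_k\|^2.$$

By (19) and Minkowski's inequality, every $L^q$ norm of $H_k^2$ is at most $c_q\theta^2$. The Borel–Cantelli lemma gives $H_k=O(k^{\kappa/3})$ with probability 1.

Apply Prop. 5 with $f_k$ in place of $f$. The perturbations are then $(f_k-f_j)(\Phi r_j)$ and $v_j$, so for large $k$ we may take

$$E=cH_k+m\max_{k-m\le j<k}\|v_j\|.$$

The function $\Gamma(\cdot,0)$ associated with $f_k$ is the function $\Gamma(\cdot,\bar w_k)$ associated with $f$. Hence

$$Q^2\le E^2+\Delta_{1/\sqrt k}(r_{k-m},\sqrt k\,\bar w_k).$$

Taking $p\in R(\bar w_k)$ in (7) and using (9), we see that the last term is at most $\operatorname{diam}(R^*)^2+o(1)$.

Write $\delta_k=\|r_k-r_{k-1}\|$. The first bound of Prop. 5 gives

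$$\delta_k\le O(k^{-1+2\kappa/3})+O(k^{-2\kappa/3})\max_{k/2\le j\le k}\delta_j.$$

Thus $a_k=k^{1-2\kappa/3}\delta_k$ satisfies $a_k\le O(1)+o(1)\max_{j\le k}a_j$, and is bounded. It follows that $\|v_k\|=O(k^{-1-\kappa/3})$ and $E=cH_k+o(1)$. The second bound of Prop. 5 now yields (22) and (23). ■

### C. The Condition for Scale-Free Convergence

The following is the main result of the paper.

*Proposition 8:* Let Assumptions 1–3 hold.

(a) If there is a stable solution, and every solution is either stable or unstable, the method is scale-free.

(b) If every solution is unstable, (5) fails for every admissible scaling and every $r_0$. Moreover, there is then a second admissible scaling whose iterates $\tilde r_k$, computed from the same samples, are such that $\sqrt k\|\Phi r_k-\Phi\tilde r_k\|$ does not tend to zero in probability.

*Proof:* We first obtain a limit for the motion of the weights along $R^*$. Limits of this general kind, on smooth manifolds of equilibria, go back to Katzenberger [19].

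*Step 1: The limiting motion.* Define piecewise linear processes on $(0,\infty)$ by

$$U_k(j/k)=\sqrt k\,u_j,\qquad z_k(j/k)=r_j,\qquad V_k(j/k)=\sum_{i\ge j}\|v_i\|.$$

Both $u_k$ and $\bar w_k$ equal $w_k+o(\|\pi_k-\pi\|)$. Hence $U_k$ converges in law to $U$. Also $V_k\to0$ by Prop. 7. Summing (13), with $w=0$ and $p$ the projection of $r_i$ on $R^*$, gives for $i<j$

$$\|r_j-r_i\|^2\le c\Big(\operatorname{dist}(r_i,R^*)^2+\sum_{l=i}^{j-1}\|u_l\|^2+V_k(i/k)^2\Big).$$

Therefore $(U_k,z_k,V_k)$ is tight for locally uniform convergence.

By Skorokhod's theorem, every subsequence has a further subsequence that can be realized so as to converge with probability 1 to a limit $(U,z,0)$. The inequalities (13) for iteration (21) involve only $r_j$, $u_j$, and $\|v_j\|$, so they remain valid in this realization. In Steps 2–4 we work with it. The path $z$ takes values in $R^*$ and satisfies

$$\|z(\tau_2)-z(\tau_1)\|^2\le c\int_{\tau_1}^{\tau_2}\|U(\tau)\|^2d\tau.\tag{24}$$

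*Step 2: Noise patterns that expose unstable solutions.* Let $K$ be a nonempty compact set of unstable solutions. By continuity of $\underline\Delta$, there are $\delta>0$ and a finite subset of $W$ such that each $p\in K$ has $\underline\Delta(p,w)\ge9\delta^2$ for some $w$ in that subset. Join these points by a polygonal path from the origin. This gives a constant $\Lambda$ such that, for every $\eta\in(0,1]$, there are $\omega_0=0,\omega_1,\ldots,\omega_M\in W$ with

$$M\le\Lambda/\eta,\qquad\|\omega_i-\omega_{i-1}\|\le\eta,\qquad\max_i\underline\Delta(p,\omega_i)\ge9\delta^2\quad\forall p\in K.\tag{25}$$

We fix $\eta$ sufficiently small in terms of $\delta$, $\Lambda$, and the constants $c$ below, none of which depends on $\eta$.

For $\vartheta\in(0,1)$, divide $[1,1+\vartheta)$ into consecutive half-open intervals $J_0,\ldots,J_M$ whose lengths satisfy $|J_{i-1}|=\eta^2|J_i|$. For $a>0$, let $U^a(\tau)=\sqrt a\,U(a\tau)$, and define the event

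$$\mathcal E_a=\big\{\|U^a(\tau)-\omega_i\|\le2\eta\ \text{ for all }\tau\in J_i,\ i=0,\ldots,M\big\}.$$

By (24), we can fix $\vartheta$ so small that, on $\mathcal E_a$,

$$\|z(a\tau)-z(a)\|\le\delta,\qquad1\le\tau\le1+\vartheta.\tag{26}$$

The process $U^a$ has the law of $U$, which has full support among continuous $W$-valued paths on $[1,1+\vartheta]$. Hence $\mathbb P(\mathcal E_a)=\mathbb P(\mathcal E_1)>0$. The event that $\mathcal E_{2^{-l}}$ occurs for infinitely many $l$ thus has positive probability. By Blumenthal's zero-one law, it has probability 1.

*Step 3: Proof of (a).* Let $Z$ be the set of stable solutions. We claim that for $\bar z\in Z$, $a>0$, and $0<\tau_1<\tau_2$,

$$\|z(\tau_2)-\bar z\|^2+\frac\sigma a\int_{\tau_1}^{\tau_2}\underline\Delta\big(z(\tau),\sqrt a\,U(\tau)\big)d\tau\le\|z(\tau_1)-\bar z\|^2.\tag{27}$$

Put $\omega=U(\tau_1)\in W$. Stability provides $p_k\in\hat R$ with $p_k\to\bar z$ and $k\Gamma(p_k,\omega/\sqrt k)\to0$. Sum (13) over $k\tau_1\le j<k\tau_2$, with $p=p_k$ and $w=\omega/\sqrt k$. On the left side use

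$$\Gamma(r_j,\omega/\sqrt k)\ge(ak)^{-1}\Delta_{1/\sqrt{ak}}(r_j,\sqrt a\,\omega),$$

which follows from (7). By Fatou's lemma and Prop. 1(b),

$$\begin{aligned}&\|z(\tau_2)-\bar z\|^2+\frac\sigma a\int_{\tau_1}^{\tau_2}\underline\Delta(z(\tau),\sqrt a\,\omega)\,d\tau\\&\qquad\le\|z(\tau_1)-\bar z\|^2+c\int_{\tau_1}^{\tau_2}\|U(\tau)-\omega\|^2d\tau.\end{aligned}$$

Apply this on each interval of a partition of $[\tau_1,\tau_2]$, add, and let the mesh tend to zero. This proves (27).

For rational $\epsilon>0$, let $K=\{p\in R^*\mid\operatorname{dist}(p,Z)\ge\epsilon\}$. By hypothesis, $K$ is a compact set of unstable solutions. Suppose that $z(1)\in K$. By (27), the distance from $z(\tau)$ to $Z$ is nonincreasing, so $z(a)\in K$ for all $a\le1$. On $\mathcal E_a$, (25), (26), and Prop. 1(b) give an index $i$ such that

$$\underline\Delta(z(a\tau),U^a(\tau))^{1/2}\ge3\delta-\delta-c\eta\ge\delta,\qquad\tau\in J_i.$$

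By (27), $\|z(\cdot)-\bar z\|^2$ then decreases by at least $\sigma\delta^2|J_0|$ on $[a,2a]$. With probability 1 this happens for infinitely many $a=2^{-l}$, which is impossible because $R^*$ is bounded. Hence $z(1)\in Z$ with probability 1.

Since the subsequence in Step 1 was arbitrary, $\operatorname{dist}(r_k,Z)\to0$ in probability. By Prop. 1(b), $\Delta_t\to0$ uniformly on compact subsets of $Z\times W$. Moreover, $\sqrt k\,\bar w_k$ converges in law to a $W$-valued vector. The $\Delta$ term in (22) therefore tends to zero in probability, and

$$\limsup_k\mathbb P(e_k^2>\epsilon)\le c\theta/\epsilon,\qquad\forall\epsilon>0.$$

Letting $\theta\downarrow0$ proves (a).

*Step 4: Failure of tracking in (b).* Apply Step 2 with $K=R^*$, and suppose that (5) holds. Put $t=k^{-1/2}$, and call an index $j\in[k,2k]$ *typical* if

$$\|\Phi r_j-x(u_j)\|\le\eta t.$$

Since $\sqrt j\|u_j-\bar w_j\|\to0$ in probability, the fraction of indexes that are not typical tends to zero in probability. Passing to a further subsequence, we may assume that it does so with probability 1. Fix an outcome in $\mathcal E_1$ for which all these convergences hold. For large $k$, and with $J_{-1}=\emptyset$,

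$$\|u_j-t\omega_i\|\le4\eta t\qquad\text{if }j/k\in J_{i-1}\cup J_i.$$

If $j$ is also typical, then $\|\Phi r_j-x(t\omega_i)\|\le c\eta t$.

Among the typical $j$ with $j/k\in J_i$, let $j_i$ minimize $\ell(r_j,t\omega_i)$, and put

$$\lambda_i=\limsup_kk\,\ell(r_{j_i},t\omega_i).$$

Because $\ell\ge0$ and almost all indexes are typical, $\lambda_i$ is at most the upper limit of the average of $k\ell(r_j,t\omega_i)$ over $j/k\in J_i$.

For $i=0$, sum (13) from $k-1$ to the end of $kJ_0$, with $w=0$ and $p$ the projection of $r_{k-1}$ on $R^*$. This gives $\lambda_0\le c\eta^2$.

For $i\ge1$, sum (13) from $j_{i-1}$ to the end of $kJ_i$, with $w=t\omega_i$ and $p=r_{j_{i-1}}$. The initial distance is zero, the terms involving $v_j$ total $o(1)$, and there are at most $(1+\eta^2)k|J_i|+1$ summands. By (8),

$$\ell(p,t\omega_i)\le\ell(p,t\omega_{i-1})+c\eta^2t^2.$$

Consequently

$$\lambda_i\le(1+\eta^2)(\lambda_{i-1}+c\eta^2).$$

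Since $M\le\Lambda/\eta$, we obtain $\lambda_i\le c(\Lambda+1)\eta e^{\Lambda\eta}$ for every $i$. Now take $p=r_{j_i}$ in (7) and use (26). For $\eta$ small,

$$\underline\Delta(z(1),\omega_i)\le\delta^2+\lambda_i+c\eta^2<9\delta^2,\qquad i=0,\ldots,M.$$

This contradicts (25).

*Step 5: Dependence on the scaling in (b).* By Step 4, $\limsup_k\mathbb P(e_k>2\epsilon)>2\epsilon$ for some $\epsilon>0$. In the original coordinates, let $\mu$ and $L$ be the strong monotonicity and Lipschitz constants of $f$. Consider the scalings

$$\tilde\gamma=\mu/L^2,\qquad\tilde D_k\equiv\tilde D=\Phi'\Phi+\lambda I,\qquad\lambda>0.$$

Since $\|\Phi\tilde D^{-1/2}\|\le1$, they satisfy (4) with $\nu=\mu$, and the constants $c$ of Prop. 7 do not depend on $\lambda$. The diameter of $R^*$ in $\|\cdot\|_{\tilde D}$ is $\sqrt\lambda$ times its Euclidean diameter. Choosing first $\theta$ and then $\lambda$ small in (23), we obtain $\limsup_k\mathbb P(\tilde e_k>\epsilon)<\epsilon$ for the corresponding tracking error $\tilde e_k$. Hence

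$$\limsup_k\mathbb P\big(\sqrt k\|\Phi r_k-\Phi\tilde r_k\|>\epsilon\big)>\epsilon.\qquad\blacksquare$$

*Proposition 9:* Let Assumptions 1–3 hold. The method is scale-free in each of the cases (a)–(d) of Prop. 2. If $\hat R$ and $T$ are semialgebraic, the following are equivalent:

1) There is a stable solution.
2) The iteration tracks for some admissible scaling and some $r_0$.
3) The method is scale-free.
4) Any two admissible scalings and starting points, used with the same samples, give $\sqrt k\|\Phi r_k-\Phi\tilde r_k\|\to0$ in probability.

*Proof:* The first claim and the implication from 1) to 3) follow from Props. 2 and 8(a). Clearly 3) implies 2) and 4). If 1) fails, every solution is unstable by Prop. 2, so 2) and 4) fail by Prop. 8(b). ■

### D. Examples

*Example 1 (Scaling can matter):* Consider policy evaluation with three states, all transition probabilities equal to $1/3$, discount factor $\alpha\in(0,1)$, and cost vector $b=(1,1,-1)'$. Let $\Xi=I/3$, and sample along the chain. Write $r=(\xi,\zeta,\rho)$, and take

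$$\Phi=\begin{pmatrix}1&0&0\\-1&0&0\\0&1&0\end{pmatrix},\qquad\hat R=\Big\{r\ \Big|\ \zeta,\rho\in[0,1],\ -\sqrt{\zeta(1-\rho)}\le\xi\le\sqrt{\zeta\rho}\Big\}.$$

The set $\hat R$ is compact, convex, and semialgebraic. We have

$$F(r)=\big(2\xi/3,\ \ 1/3+(1/3-\alpha/9)\zeta,\ \ 0\big)',$$

so $x^*=0$ and $R^*=\{(0,0,\rho)\mid0\le\rho\le1\}$. The $i$th component of $w_k$ is $b_i$ times the error in the empirical frequency of state $i$. Hence $W$ contains $w=(1/2,-1/2,0)'$, for which $\Phi'w=(1,0,0)'$.

For small $t>0$, define $a>0$ and $\lambda$ by

$$t=2a/3+2a\lambda,\qquad\lambda=1/3+(1/3-\alpha/9)a^2.$$

Then $a/t\to3/4$ as $t\downarrow0$. At the point $(a,a^2,1)\in\hat R$ we have $F-t\Phi'w=\lambda(-2a,1,0)'$. Every $r\in\hat R$ satisfies

$$\lambda(\zeta-2a\xi+a^2)\ge\lambda\big(\zeta-2a\sqrt{\zeta\rho}+a^2\big)\ge\lambda a^2(1-\rho)\ge0.$$

Thus $(a,a^2,1)\in R(tw)$, and the left side is $\ell(r,tw)$. For $z=(0,0,\bar\rho)$ it follows that

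$$\underline\Delta(z,w)\ge\min_{0\le\rho\le1}\Big\{(\rho-\bar\rho)^2+\tfrac3{16}(1-\rho)\Big\},$$

which is positive if $\bar\rho<1$. By symmetry, $\underline\Delta(z,-w)>0$ if $\bar\rho>0$. Every solution is therefore unstable, and *no admissible scaling tracks*.

Now replace the lower bound on $\xi$ by $-\sqrt{\zeta\rho}$. This leaves $\hat S$, $R^*$, and $x_k^*$ unchanged. Every set $R(\cdot)$ now contains a point with $\rho=1$, so $(0,0,1)$ is stable. All other solutions remain unstable, yet the method is now scale-free.

*Example 2 (The exponent in (5) is sharp):* Let $n=s=2$, $T(x)\equiv(1,1)'$, and $\Xi=I/2$, with independent uniform row sampling. Let the rows of $\Phi$ be $(0,1)$ and $(0,-1)$. For an even integer $q\ge4$, take

$$\hat R=\{(\xi,\zeta)\mid\zeta\ge\xi^q\}.$$

Then $R^*=\{0\}$, so the method is scale-free.

The scaling $\gamma=1$, $D_k=I$ is admissible. It gives $(\xi_{k+1},\zeta_{k+1})=P[(\xi_k,\psi_k)]$, where $\psi_k$ is the mean of $k+1$ independent random signs. Start with $\xi_0>0$. The projection satisfies

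$$\xi_k=\xi_{k+1}+q\lambda_k\xi_{k+1}^{q-1},\qquad\lambda_k=\zeta_{k+1}-\psi_k\ge0.$$

Hence $\xi_k>0$ for all $k$, and convexity of $\xi^{2-q}$ gives

$$\xi_{k+1}^{2-q}-\xi_k^{2-q}\le q(q-2)\lambda_k.$$

By (13), $\sum_{j\le k}\zeta_j^2\le c(1+\sum_{j<k}\psi_j^2)$, and the right side has mean $O(\log k)$. By the Cauchy–Schwarz inequality, $\xi_k^{2-q}/\sqrt{k\log k}$ is therefore bounded in probability. Now $\zeta_k\ge\xi_k^q$, and $x_k^*=0$ whenever $\psi_k\le0$. Thus, for every $\epsilon>1/(q-2)$,

$$\liminf_k\mathbb P\big(\|\Phi r_k-x_k^*\|\ge k^{-1/2-\epsilon}\big)\ge1/2.$$

Since $q$ is arbitrary, no exponent larger than $1/2$ is valid for all problems covered by Prop. 8(a).

## V. Conclusions

The scale-free property of iteration (3) does not require linearity, independent features, polyhedral constraints, or linear convergence of the deterministic method. It is not universal, however. Under Assumptions 1–3 it holds for almost every cost vector, and for semialgebraic data it is equivalent to the existence of one stable solution. When a stable solution exists, the simulation noise itself drives the weights toward the stable solutions. When none exists, the choice of scaling affects the iterates at the order of the simulation error.

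Three cases remain outside our analysis. The first is that of unbounded solution sets for which (20) fails. The second is that of nonsemialgebraic problems with solutions that are neither stable nor unstable, which by Prop. 2(d) can occur only for a null set of cost vectors. The third is that of multistep methods with eligibility traces, whose samples do not in general form a finite Markov chain.
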